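# Effects of Multiple Information Services in Bayesian Congestion Games with Marginal Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how much commuters can lose from traffic information when $K$ information services share a network. We use the beliefs proposed by Liu, Amin, and Schwartz (2016), under which each population knows only the marginal distribution of the other populations' signals. Costs are affine, incidents are independent across links, and reporting errors are independent. For series-parallel networks with one origin-destination pair, we compare equilibrium costs with the cost under no information. Our first result gives the exact worst case for every population. Uninformed commuters never lose, and with one service nobody loses. With market shares $\lambda_1\ge\dots\ge\lambda_K$ and an uninformed share $\lambda_0$, the worst-case ratio of social costs is exactly $\lambda_0+\lambda_1+3\lambda_2+\dots+(2K-1)\lambda_K$. Our second result determines the effect of noise. If each report is correct with probability at most $\eta$, the ratio is at most $K^{\gamma}$, where $\gamma=2\rho^2/(1+\rho^2)$ and $\rho=2\eta-1$. For fixed $\eta$, this bound is attained up to a factor polylogarithmic in $K$. Thus the loss is unbounded at every accuracy above $1/2$, whereas under a common prior the ratio never exceeds $4/3$.

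**Keywords:** value of information, incomplete information games, overreaction, hypercontractivity

## 1. Introduction

This article studies route choice when several Traveler Information Systems (TIS) report on the same incidents. A commuter can learn from experience how much traffic the subscribers of other services usually put on each road. It is harder to learn how that traffic responds to today's incident, because this depends on the accuracy of services that she does not use.

Liu, Amin, and Schwartz (2016, Sec. 4.2) model this limitation by *marginal beliefs*. Each population updates its belief about the network state, but treats the other populations' signals as independent draws from their marginal distribution. They solve the game on two routes when only one TIS is informative. The case of two informative services is formulated there but not solved. It contains a new effect: each service reacts to an incident as if it were the only one to know of it. This leads us to ask: *under marginal beliefs, how much worse than no information can several informative services be?*

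Previous work has identified the underlying phenomenon. Ben-Akiva, de Palma, and Kaysi (1991) describe overreaction to traffic information, and Arnott, de Palma, and Lindsey (1991) show that noisy information can raise costs in the bottleneck model. Wu, Liu, and Amin (2017) continue the two-route analysis. The closest general theory is that of Wu, Amin, and Ozdaglar (2021), who allow any network and any number of services but assume a common prior. Their game has a potential, and no subscriber pays more than an uninformed commuter. With affine costs, the argument of Roughgarden and Tardos (2002) then limits the loss from information to a factor of $4/3$ (see Section 5.3).

Another line of work relates the value of information to network topology. Acemoglu et al. (2018) study information about the existence of routes. Griesbach et al. (2022) show that, for affine costs with random free-flow times, full public revelation is always optimal exactly on series-parallel networks. Kleer and Schäfer (2016) and Sekar et al. (2017) bound the effect of misperceived costs in terms of a given size of misperception. Here the misperception arises in equilibrium and has no a priori bound. Marginal beliefs are a coarse form of analogy-based expectations (Jehiel and Koessler 2008), and are related to cursed equilibrium (Eyster and Rabin 2005). To our knowledge, no welfare bound was known for routing with several informative services under these beliefs.

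We assume one origin-destination pair, affine costs, independent incidents, and independent reporting errors. Our main results concern series-parallel networks.

- **Market shares (Theorem 1).** The worst-case cost of a subscriber of service $i$, relative to no information, is exactly $\sum_{j\ge1}\min\{1,\lambda_j/\lambda_i\}$. The uninformed never lose. One network of parallel links approaches all of these bounds together.
- **Accuracy (Theorem 2).** With $K$ services of accuracy at most $\eta$, the worst-case ratio of social costs is $K^{\gamma-o(1)}$ as $K\to\infty$, and it never exceeds $K^\gamma$. For example, $\eta=3/4$ gives $\gamma=2/5$.

The second result rests on hypercontractivity (Bonami 1970; Ahlswede and Gács 1976), which we need uniformly over all incident probabilities.

Sections 2 and 3 set up the environment and the game. Section 4 derives properties of equilibria, Section 5 proves the two theorems, and Section 6 concludes.

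## 2. Modeling Environment

### 2.1. Network and Incidents

A unit demand of nonatomic commuters travels from $o$ to $d$ in a finite directed network. A *route* is a simple $o$–$d$ path. A *flow of value $v$* is a nonnegative combination of routes with total weight $v$, and we identify it with its link loads. A *Wardrop flow* uses only cheapest routes, and its *cost* is their common cost. A network is *series-parallel* if it is built from single links by series and parallel compositions.

Link $e$ is in the incident state $\theta_e=\mathbf a$ with probability $p_e\in(0,1)$, and otherwise in the normal state $\theta_e=\mathbf n$. States are independent across links. At load $z$, the link costs
$$\alpha_e z+\beta_e,\qquad \alpha_e=\alpha_e^{\theta_e},\qquad 0<\alpha_e^{\mathbf n}\le\alpha_e^{\mathbf a},\qquad \beta_e\ge0 .$$
We write $\bar\alpha_e=\mathbb E\alpha_e$. A link is *reliable* if its two slopes coincide.

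### 2.2. Information Services

Population $i\in\{1,\dots,K\}$ subscribes to service $i$ and has share $\lambda_i$, where $\lambda_1\ge\dots\ge\lambda_K>0$. The remaining share $\lambda_0\ge0$ is uninformed. Statements about the cost of population $0$ assume $\lambda_0>0$.

Service $i$ sends all its subscribers the same report $t^i_e\in\{\mathbf n,\mathbf a\}$ on each link. The report is correct with probability $\eta^i\in[1/2,1]$. Errors are independent across links and services, and independent of the state. The *type* of population $i$ is $t^i=(t^i_e)_e$, and $t^0$ is constant.

The posterior slope $\hat\alpha^i_e=\mathbb E[\alpha_e\mid t^i]$ depends only on $t^i_e$. It is at least as large after report $\mathbf a$ as after report $\mathbf n$.

## 3. Bayesian Routing Game

### 3.1. Beliefs and Equilibrium

A strategy of population $i$ assigns to each type a flow $x^i=x^i(t^i)$ of value $\lambda_i$. Write
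$$f=\sum_{i=0}^K x^i,\qquad \bar x^i=\mathbb E x^i,\qquad b^i=\sum_{j\ne i}\bar x^j .$$
The marginal belief of type $t^i$ is
$$\mu^i(\theta,t^{-i}\mid t^i)=\Pr(\theta\mid t^i)\Pr(t^{-i}).$$
Under this belief, placing load $z$ on link $e$ has expected cost
$$\hat\alpha^i_e\,(z+b^i_e)+\beta_e. \tag{1}$$

**Definition 1.** A strategy profile is a *Bayesian Wardrop Equilibrium* (BWE) if, for every population and type, $x^i(t^i)$ is a Wardrop flow for the link costs (1). We denote the cost of this Wardrop flow by $\tau^i=\tau^i(t^i)$.

These conditions form a variational inequality with a continuous operator on a polytope, so a BWE exists. Our results do not require uniqueness.

### 3.2. Equilibrium Costs

The *actual* and *anticipated* costs of population $i$ are
$$C^i=\frac1{\lambda_i}\,\mathbb E\sum_e x^i_e(\alpha_ef_e+\beta_e),\qquad \hat C^i=\mathbb E\tau^i .$$
The corresponding social costs are $\bar C=\sum_i\lambda_iC^i$ and $\hat C=\sum_i\lambda_i\hat C^i$.

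If nobody is informed, traffic follows the Wardrop flow $g$ of value one for the costs $\bar\alpha_ez+\beta_e$. Its cost is the *baseline cost* $C^\emptyset$. The social value of information is $C^\emptyset-\bar C$.

**Example 1.** Take the numerical example of Liu et al. (2016). The demand is $5$. Route 2 costs $2z+21$. Route 1 costs $z+19$, or $3z+19$ during an incident, which has probability $0.2$. The baseline cost is $23.94$, and one perfect service used by everyone lowers it to $23.64$.

Now split the commuters equally between two perfect services. It is a BWE for each to send $2.16$ to route 1 in the normal state and $0.56$ during an incident. The social cost is then $24.02$, which is above the baseline. During an incident the detour takes $28.76$, while the affected route takes only $22.36$.

## 4. Equilibrium Structure

We begin with two lemmas. The first says that a service's load on a link is negatively correlated with that link's slope, even given another population's type.

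**Lemma 1.** *Consider a BWE on any network, a link $e$, a service $i\ge1$, and a population $j\ne i$. For every nonnegative function $u$ of $t^j$,*
$$\mathbb E[\alpha_ex^i_eu]\le\mathbb E[\hat\alpha^j_ex^i_eu].$$
*In particular, taking $j=0$ gives $\mathbb E[\alpha_ex^i_e]\le\bar\alpha_e\bar x^i_e$.*

*Proof of Lemma 1.* Take two types of population $i$ that differ only at $e$, with reports $\mathbf n$ and $\mathbf a$ respectively. Let $x,x'$ be their flows and $\hat\alpha,\hat\alpha'$ their posterior slopes. Adding the two Wardrop variational inequalities gives
$$\sum_{h}\hat\alpha_h(x_h-x'_h)^2+(\hat\alpha'_e-\hat\alpha_e)(x'_e+b^i_e)(x'_e-x_e)\le0,$$
where $h$ runs over all links. Since $\hat\alpha'_e\ge\hat\alpha_e$, this forces $x'_e\le x_e$.

Now condition on $t^j$ and on the reports of service $i$ on all links other than $e$. Then $u$ is constant and $\alpha_e$ has mean $\hat\alpha^j_e$. In either state, the report $t^i_e$ is still correct with probability $\eta^i\ge1/2$. Hence the mean of $x^i_e$ is no larger in state $\mathbf a$ than in state $\mathbf n$, and its conditional covariance with $\alpha_e$ is nonpositive. Multiply by $u$ and take expectations. ∎

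The second lemma collects two standard properties of series-parallel networks (cf. Milchtaich 2006).

**Lemma 2.** *On a series-parallel network, the following hold.*

*(a) If flows $g$ and $y$ have values $v_g\ge v_y$ with $v_g>0$, then some route has $g_e>0$ and $g_e\ge y_e$ on all its links.*

*(b) Let $x$ be a Wardrop flow of cost $\tau$ for nonnegative link costs. On any route, the links with $x_e>0$ have total cost at most $\tau$.*

*Proof of Lemma 2.* Both claims are clear for one link. For a series composition, apply them to each part.

For a parallel composition, the hypothesis of (a) holds in at least one part. In (b), the route lies in one part. That part carries either no flow or a Wardrop flow of cost $\tau$. ∎

The next proposition separates what commuters anticipate from the cost of their errors.

**Proposition 1.** *In every BWE on any network,*
$$\lambda_iC^i=\lambda_i\hat C^i+\sum_{j\ne i}D_{ij},\qquad D_{ij}:=\sum_e\mathbb E\big[\alpha_ex^i_e(x^j_e-\bar x^j_e)\big], \tag{2}$$
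*with $D_{i0}=0$ and $D_{0j}\le0$. On a series-parallel network, $\hat C^i\le C^\emptyset$ for every population.*

*Proof of Proposition 1.* Since $x^i$ is a function of $t^i$, the Wardrop conditions give
$$\lambda_i\hat C^i=\sum_e\mathbb E\big[x^i_e\big(\alpha_e(x^i_e+b^i_e)+\beta_e\big)\big]. \tag{3}$$
This proves (2). The flow $x^0$ is deterministic, so $D_{i0}=0$, and Lemma 1 gives $D_{0j}\le0$.

On a series-parallel network, apply Lemma 2(a) to $g$ and $\bar f=\mathbb Ef$ to obtain a route $P$. Every link of $P$ carries baseline flow, so $P$ is a cheapest baseline route. Also, $\tau^i$ is at most the cost of $P$ under (1). Lemma 1 therefore gives
$$\hat C^i\le\sum_{e\in P}\big(\mathbb E[\alpha_ex^i_e]+\bar\alpha_eb^i_e+\beta_e\big)\le\sum_{e\in P}(\bar\alpha_e\bar f_e+\beta_e)\le\sum_{e\in P}(\bar\alpha_eg_e+\beta_e)=C^\emptyset.\qquad∎$$

Thus, on a series-parallel network, no population anticipates a loss. Any actual loss comes from the terms $D_{ij}$ between distinct services.

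## 5. Value of Information

### 5.1. Effect of Market Shares

Our first theorem gives the exact worst case for each population and for society.

**Theorem 1.** *On a series-parallel network, every BWE satisfies*
$$C^0\le C^\emptyset,\qquad C^i\le C^\emptyset\sum_{j=1}^K\min\Big\{1,\frac{\lambda_j}{\lambda_i}\Big\}\quad(1\le i\le K),$$
$$\bar C\le C^\emptyset\Big(\lambda_0+\sum_{k=1}^K(2k-1)\lambda_k\Big).$$
*For any shares and any $\varepsilon>0$, there is a network of parallel links, with suitable costs, incident probabilities, and accuracies, on which every BWE is within $\varepsilon C^\emptyset$ of all these bounds.*

*Proof of Theorem 1.* **Upper bounds.** The bound on $C^0$ follows from Proposition 1. For distinct services $i$ and $j$, define
$$X_{ij}=\sum_e\mathbb E[\alpha_ex^i_ex^j_e]\ge D_{ij}.$$
Lemma 1 with $u=x^j_e$ gives
$$X_{ij}\le\mathbb E\sum_ex^i_e\,\hat\alpha^j_ex^j_e .$$
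By Lemma 2(b), $\sum_{e\in P}\hat\alpha^j_ex^j_e\le\tau^j$ for every route $P$. The flow $x^i$ is a combination of routes with total weight $\lambda_i$, so $X_{ij}\le\lambda_i\hat C^j\le\lambda_iC^\emptyset$. Since $X_{ij}=X_{ji}$, we obtain
$$D_{ij}\le\min\{\lambda_i,\lambda_j\}\,C^\emptyset .$$
Substituting into (2) bounds $C^i$. The bound on $\bar C$ follows because $\sum_{i,j\ge1}\min\{\lambda_i,\lambda_j\}=\sum_k(2k-1)\lambda_k$.

**Construction.** Put $\lambda_{K+1}=0$ and $\Delta_k=\lambda_k-\lambda_{k+1}$. Let $L$ be a large integer. All asymptotic estimates below are for $L\to\infty$ and are uniform over links and equilibria.

The network has one reliable link, with cost $1+z/L$. For each $k\in\{2,\dots,K\}$ with $\Delta_k>0$, it also has a *tier* of $L^2$ parallel links with
$$\beta_e=0,\qquad 1-p_e=1/L,\qquad \alpha_e^{\mathbf n}=L/\Delta_k,\qquad \alpha^{\mathbf a}_e=L^{2(K-k)+3}.$$
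Service $i$ has error probability $1-\eta^i=L^{-2(K-i)-4}$. These choices make tier $k$ attractive to services $1,\dots,k$ only.

*Posterior slopes.* On a link of tier $k$, service $i$ reports $\mathbf n$ with probability $(1+o(1))/L$. After this report, Bayes' rule gives
$$\hat\alpha^i_e=(1+o(1))\big(L/\Delta_k+L^{2(i-k)}\big).$$
This equals $(1+o(1))L/\Delta_k$ if $i\le k$, and is at least of order $L^2$ if $i>k$. After report $\mathbf a$, and for population $0$, we have $\hat\alpha^i_e\ge\bar\alpha_e\ge L^3/2$.

*Mean loads.* The reliable link ensures that $C^\emptyset\le1+1/L$ and $\tau^i\le1+1/L$. On each tier link, $x^i_e\le\tau^i/\hat\alpha^i_e$. Hence $b^i_e=O(L^{-2})$ and $x^0_e=O(L^{-3})$. Population $0$ therefore puts all but $O(1/L)$ of its demand on the reliable link, and $C^0\ge1-o(1)$.

*Typical loads.* With probability $1-o(1)$, all reports on tier links are correct and each tier has $L+O(L^{2/3})$ normal links. On this event, for each service $i$,
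$$\sum_{\text{tier links}}\frac1{\hat\alpha^i_e}=\sum_{k\ge\max\{i,2\}}\Delta_k+o(1)\le\lambda_i+o(1). \tag{4}$$
If service $i$ uses the reliable link, then $\tau^i\ge1$. Otherwise, (4) gives $\lambda_i\le\tau^i(\lambda_i+o(1))$. In both cases $\tau^i=1+o(1)$.

On a normal link of tier $k\ge i$, the Wardrop conditions now give
$$x^i_e=\big(\tau^i/\hat\alpha^i_e-b^i_e\big)_+=(1+o(1))\Delta_k/L .$$
Services $1,\dots,k$ each place this load on the link, so its actual cost is at least $k-o(1)$.

Service $i$ thus sends $\Delta_k+o(1)$, at unit cost at least $k-o(1)$, to each tier $k\ge\max\{i,2\}$. By (4), service $1$ also sends at least $\Delta_1-o(1)$ to the reliable link. Therefore
$$\lambda_iC^i\ge\sum_{k\ge i}k\Delta_k-o(1)=\sum_{j=1}^K\min\{\lambda_i,\lambda_j\}-o(1).$$
Together with $C^\emptyset\le1+1/L$, this proves the claim. ∎

We record the main special cases.

**Corollary 1.** *On series-parallel networks, the following hold.*

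*(i) One service, of any share and accuracy, makes no population worse off than the baseline.*

*(ii) For two services with shares $\lambda$ and $1-\lambda$, the supremum of $\bar C/C^\emptyset$ is $1+2\min\{\lambda,1-\lambda\}$.*

*(iii) For $K$ equal services that cover all commuters, the supremum is $K$.*

Part (ii) is the setting of two informative TIS in Liu et al. (2016). It holds whichever service is the more accurate, because the construction works unchanged if services 1 and 2 have any error probabilities in $[0,L^{-2K}]$.

When $K\ge2$ and $\lambda_0>0$, every subscriber population in the construction pays more than the uninformed population for large $L$. The relative value of information is then negative, which is impossible under a common prior.

### 5.2. Effect of Accuracy

The preceding construction needs almost perfect services. We now fix the accuracy. For $\eta\in[1/2,1]$, define
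$$\rho=2\eta-1,\qquad r=1+\rho^2,\qquad \gamma=\frac{2\rho^2}{1+\rho^2}.$$

We need two more lemmas. The first follows from the two-point inequality of Latała and Oleszkiewicz (2000). We include a direct proof.

**Lemma 3.** *Let $1\le r\le2$. Let $Z$ take two nonnegative values $z_0,z_1$ with arbitrary probabilities. Then*
$$\mathbb EZ^2-(\mathbb EZ^r)^{2/r}\le\frac{2-r}{4}(z_1-z_0)^2 .$$

*Proof of Lemma 3.* By continuity, assume $1<r<2$ and $0<z_0<z_1$. The function
$$\psi(z)=z^2-\tfrac2rz^r+\tfrac2r-1$$
decreases strictly on $[0,1]$, vanishes at $1$, and increases strictly afterwards.

The claim is homogeneous, so we may rescale $Z$ so that $z_1^2-z_0^2=\frac2r(z_1^r-z_0^r)$. Then $\psi(z_0)=\psi(z_1)=:H$. Bernoulli's inequality $M^{2/r}\ge1+\frac2r(M-1)$ shows that the left side of the claim is at most $\mathbb E\psi(Z)=H$.

For $0<h\le H$, let $z_-(h)<1<z_+(h)$ solve $\psi(z)=h$. For $z>1$,
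$$\psi(z)-\psi(1/z)=2\sinh(2\ln z)-\tfrac4r\sinh(r\ln z)\ge0 .$$
Hence $z_+z_-\le1$, and the arithmetic-geometric mean inequality gives $z_+^{r-2}+z_-^{r-2}\ge2$. Consequently
$$\frac{d}{dh}\big[\psi'(z_+)^2+\psi'(z_-)^2\big]=2\psi''(z_+)+2\psi''(z_-)=8-4(r-1)(z_+^{r-2}+z_-^{r-2})\le8(2-r).$$
The bracket tends to zero with $h$, so it is at most $8(2-r)h$. Using $1/u+1/v\ge2\sqrt2/\sqrt{u^2+v^2}$ for $u,v>0$, we obtain
$$\frac{d}{dh}(z_+-z_-)=\frac1{\psi'(z_+)}+\frac1{|\psi'(z_-)|}\ge\frac1{\sqrt{(2-r)h}} .$$
Integration gives $z_1-z_0\ge2\sqrt{H/(2-r)}$, as required. ∎

The next lemma is Bonami's inequality when every $p_e$ equals $1/2$. We need the same exponent for all priors.

**Lemma 4.** *Suppose $\eta^i\le\eta$. For any incident probabilities and any nonnegative function $u$ of $t^i$,*
$$\big\|\mathbb E[u\mid\theta]\big\|_2\le\|u\|_r .$$

*Proof of Lemma 4.* First suppose there is one link. In either state,
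$$\operatorname{Var}(u\mid\theta)=\eta^i(1-\eta^i)\big(u(\mathbf a)-u(\mathbf n)\big)^2\ge\frac{2-r}4\big(u(\mathbf a)-u(\mathbf n)\big)^2 .$$
Lemma 3 gives $\|\mathbb E[u\mid\theta]\|_2^2=\mathbb Eu^2-\mathbb E\operatorname{Var}(u\mid\theta)\le\|u\|_r^2$.

For several links we use the standard tensorization argument. Let $T_1$ average over the report $t_1$ on the first link, given its state. Let $T'$ average over the other reports, given their states $\theta'$. Then
$$\|T_1T'u\|_2\le\Big\|\,\|T'u\|_{L^r(t_1)}\Big\|_{L^2(\theta')}\le\Big\|\,\|T'u\|_{L^2(\theta')}\Big\|_{L^r(t_1)}\le\|u\|_r .$$
The three steps use the one-link case, Minkowski's inequality for $r\le2$, and induction, respectively. ∎

Our second theorem shows that $\gamma$ is the exact growth exponent of the loss.

**Theorem 2.** *(i) Suppose that all $K$ services have accuracy at most $\eta$. For any network and any shares, every BWE satisfies $\bar C\le K^\gamma\hat C$. On a series-parallel network, it therefore satisfies*
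$$\bar C\le K^{\gamma}\,C^\emptyset .$$

*(ii) Fix $\eta\in(1/2,1)$. There is $c_\eta>0$ such that, for all sufficiently large $K$, some series-parallel instance with $K$ services of share $1/K$ and accuracy $\eta$ has a BWE with*
$$\bar C\ge c_\eta\,\frac{K^{\gamma}}{(\ln K)^{12}}\,C^\emptyset .$$

*Proof of Theorem 2.* **Part (i).** In this part, $i$ and $j$ range over the services $1,\dots,K$. Put
$$A=\sum_i\sum_e\mathbb E[\alpha_e(x^i_e)^2],\qquad B=\sum_{i\ne j}\sum_e\mathbb E[\alpha_ex^i_e]\,\bar x^j_e,\qquad X=\sum_{i\ne j}\sum_e\mathbb E[\alpha_ex^i_ex^j_e].$$
By (3), $\hat C=A+B+R$ with $R\ge0$. Since $\sum_{i\ne j}D_{ij}=X-B$, Proposition 1 gives
$$\bar C\le A+X+R. \tag{5}$$

Fix a link $e$, and reweight the probability measure by the density $\alpha_e/\bar\alpha_e$. This changes only the incident probability of $e$, so Lemma 4 applies to the new measure. Denote its expectation by $\mathbb E_e$, and put
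$$m_{ie}=\mathbb E_e[x^i_e],\qquad s_{ie}=\big(\mathbb E_e[(x^i_e)^2]\big)^{1/2}.$$
Distinct services have independent reports given $\theta$. The Cauchy–Schwarz inequality and Lemma 4 therefore give, with norms taken under the new measure,
$$\mathbb E_e[x^i_ex^j_e]=\mathbb E_e\Big[\mathbb E_e[x^i_e\mid\theta]\,\mathbb E_e[x^j_e\mid\theta]\Big]\le\|x^i_e\|_r\|x^j_e\|_r\le(m_{ie}m_{je})^{1-\gamma}(s_{ie}s_{je})^{\gamma}.$$
The last step interpolates between $L^1$ and $L^2$, using $1/r=(1-\gamma)+\gamma/2$. Multiply by $\bar\alpha_e$, sum, and apply Hölder's inequality:
$$X\le\Big(\sum_e\bar\alpha_e\sum_{i\ne j}m_{ie}m_{je}\Big)^{1-\gamma}\Big(\sum_e\bar\alpha_e\sum_{i\ne j}s_{ie}s_{je}\Big)^{\gamma}.$$

Lemma 1 gives $m_{je}\le\bar x^j_e$, so the first sum is at most $B$. The second sum is at most $(K-1)A$. A further application of Hölder's inequality yields
$$A+X\le A^{1-\gamma}A^\gamma+B^{1-\gamma}\big((K-1)A\big)^\gamma\le(A+B)^{1-\gamma}(KA)^\gamma\le K^\gamma(A+B).$$
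With (5), this proves $\bar C\le K^\gamma\hat C$. On a series-parallel network, $\hat C\le C^\emptyset$ by Proposition 1.

**Part (ii).** We adapt the Hamming-ball example that shows hypercontractivity to be sharp (see O'Donnell 2014). Take $N=8K$ disjoint routes, each consisting of $m=\lceil2\ln^2N\rceil$ links with
$$p_e=\tfrac12,\qquad \alpha^{\mathbf n}_e=\frac1{2m},\qquad \alpha^{\mathbf a}_e=\frac3{2m},\qquad \beta_e=0 .$$
Every route has mean slope $1$ and actual slope at least $1/2$. Thus $C^\emptyset=1/N$.

*The equilibrium.* Code report $\mathbf n$ as $+1$ and report $\mathbf a$ as $-1$. Let $S^i_P$ be the sum of service $i$'s reports along route $P$. The posterior slope of the route is $\sigma(S^i_P)$, where
$$\sigma(S)=1-\frac{\rho S}{2m}\ge\frac12 .$$
Put $b=(K-1)/(KN)$. Let each service play the unique Wardrop flow of value $1/K$ for the route costs $\sigma(S^i_P)(z+b)$, namely
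$$x^i_P=\big(\tau^i/\sigma(S^i_P)-b\big)_+ .$$
By symmetry, each service has mean load $1/(KN)$ on each route. Hence $b^i_e=b$ on every link, and this profile is a BWE.

*Overlap between services.* Put $\delta=(\ln N)^{-1/2}$. Call $P$ *favorable* for $i$ if $S^i_P>\delta m$. By Hoeffding's inequality, this has probability at most $e^{-m\delta^2/2}\le1/N$.

Suppose $\tau^i\le\sigma(\delta m)b$. Then service $i$ uses only favorable routes, and each carries at most $2b<1/(4K)$. So at least four routes must be favorable for $i$.

Fix a route $P$ and distinct services $i,j$. Let $F$ be the event that each of the two services has at most two favorable routes other than $P$. Markov's inequality gives $\Pr(F)\ge1-\frac13-\frac13=\frac13$, and $F$ is independent of the reports on $P$. On $F$, both $\tau^i$ and $\tau^j$ exceed $\sigma(\delta m)b$. If in addition $S^i_P,S^j_P\ge\delta m+1$, then
$$x^i_P\ge b\,\frac{\sigma(\delta m)-\sigma(S^i_P)}{\sigma(S^i_P)}\ge\frac{b\rho}{2m}\ge\frac{\rho}{4mN},$$
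and the same bound holds for $x^j_P$.

Let $\pi=\Pr(S^i_P\ge\delta m+1,\ S^j_P\ge\delta m+1)$. Summing over routes and ordered pairs of services gives
$$\bar C\ge\frac12\sum_P\sum_{i\ne j}\mathbb E[x^i_Px^j_P]\ge\frac{K(K-1)\rho^2\pi}{96\,m^2}\,C^\emptyset. \tag{6}$$

*Estimating $\pi$.* Implied constants may now depend on $\eta$. The $m$ pairs of reports along $P$ are independent, each with law $q(s,s')=(1+\rho^2ss')/4$ on $\{\pm1\}^2$. Define
$$\nu=(1+y)\,q,\qquad y(s,s')=\frac{\delta(s+s')}{1+\rho^2}.$$
For large $K$, $\nu$ is a probability law with entries bounded away from zero. Both of its coordinates have mean $\delta$. Since $y$ is symmetric under $q$, the relative entropy satisfies
$$\mathrm{KL}(\nu\|q)=\tfrac12\mathbb E_qy^2+O(\delta^4)=\frac{\delta^2}{1+\rho^2}+O(\delta^4).$$
Therefore $m\,\mathrm{KL}(\nu\|q)=2\ln K/(1+\rho^2)+O(1)$.

Round the counts $m\nu(s,s')$ down for the three pairs other than $(+1,+1)$. Subtract one more from the count of $(-1,-1)$, and assign the remainder to $(+1,+1)$. The resulting empirical law $\nu'$ has both report sums at least $\delta m+2$. It is within $O(1/m)$ of $\nu$, so the rounding changes $m\,\mathrm{KL}$ by $O(1)$.

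For $m$ independent draws from $q$ on four symbols, any attainable empirical law $\nu'$ has probability at least $(m+1)^{-4}e^{-m\,\mathrm{KL}(\nu'\|q)}$ (Cover and Thomas 2006, Theorem 11.1.4). Hence
$$\pi\ge c\,m^{-4}K^{-2/(1+\rho^2)}$$
for some $c=c(\eta)>0$. Substitute this into (6). Since $2-2/(1+\rho^2)=\gamma$ and $m=O(\ln^2K)$, the claim follows. ∎

### 5.3. Remarks on the Assumptions

**Beliefs.** The unbounded loss is caused by marginal beliefs. Suppose instead that all populations condition on the true joint law of states and reports. A commuter can ignore her reports and draw a route according to $g$. As in Roughgarden and Tardos (2002), the inequality $g_ef_e\le g_e^2+f_e^2/4$ then gives
$$C^i\le\sum_eg_e\,\mathbb E[\alpha_ef_e+\beta_e]\le C^\emptyset+\bar C/4 .$$
Averaging over populations gives $\bar C\le\frac43C^\emptyset$, and hence $C^i\le\frac43C^\emptyset$. This holds on every network and for every $K$.

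**Topology.** On general networks, $\bar C/C^\emptyset$ is unbounded even with one service. We use a generalized Braess graph (Roughgarden 2006); Chakrabarty, Karande, and Sangwan (2009) use a similar idea for malicious traffic.

Start with the route $Q=(o,u_1,v_1,u_2,v_2,\dots,u_n,v_n,d)$, whose links have zero free-flow time. Add links $ou_k$ for $k>1$ and $v_kd$ for $k<n$, with free-flow time $\varepsilon$. Add a direct link $od$ with free-flow time $n/4$. Each link $u_kv_k$ has incident probability $\varepsilon$, normal slope $\varepsilon^2$, and mean slope $n$. All other links are reliable with slope $\varepsilon^2$. Half the commuters use a perfect service, and the rest are uninformed.

Let $\varepsilon\to0$. An even split over the routes $(o,u_k,v_k,d)$ has mean cost $1+o(1)$. The $4/3$ bound on the affine price of anarchy gives $C^\emptyset\le4/3+o(1)$. With probability at least $1-n\varepsilon$, no link $u_kv_k$ has an incident, and all subscribers take $Q$. The uninformed therefore evaluate every indirect route at $n/2-o(1)$ or more, and they all take the direct link. Thus $\bar C\ge n/8$.

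## 6. Concluding Remarks

On series-parallel networks with affine costs and independent incidents, one information service leaves nobody worse off than the baseline. With several services and marginal beliefs, no population anticipates a loss, yet subscribers can pay far more than they would without information. The worst-case loss is determined exactly by the market shares. At a fixed accuracy, it grows as a power of the number of services. In this model, teaching populations how the other services' reports depend on the state reduces the worst-case ratio from $K$ to at most $4/3$.

Several questions remain open. Theorem 2 leaves a polylogarithmic gap, and we do not know the exact worst case for fixed $K\ge2$ and $1/2<\eta<1$. Our upper bounds also use independent reporting errors, which may fail when services buy data from a common source. Finally, we have not treated nonlinear costs.
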